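\documentclass[12pt, reqno, oneside]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\sinhc}{\operatorname{sinhc}}
\newcommand{\brn}[1]{\langle #1\rangle_n}
\newcommand{\qmin}{{\underline{q}}}
\newcommand{\qmax}{{\bar{q}}}

\begin{document}

\title{An Elementary Approach to the Gibbsian Cournot Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gibbsian Cournot oligopoly with linear demand, constant marginal cost and
bounded output was shown by Campbell to have no phase transition. We prove this
by completing a square and applying Jensen's inequality and Taylor's formula.
The argument gives the free energy, the infinite-agent state and the volatility
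at every positive temperature, with error bounds. It uses no contour integral,
large deviation principle, entropy inequality or central limit theorem, and it
also covers the Gibbsian minority game without local interactions. A short proof
is included that noisy gradient play, reflected in a box, converges to the Gibbs
measure when the potential has a Lipschitz gradient.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

One way to model bounded rationality is to let each agent climb her own payoff
gradient while noise disturbs her progress \cite{AGH}. When the game has a
potential \cite{MS}, Campbell \cite{C} observed that the joint law of the
decisions settles to a Gibbs measure, whose temperature is set by the noise. One
can then ask whether a market with many agents has phase transitions. For the
Cournot oligopoly the answer in \cite{C} is no: the free energy is smooth, the
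Gibbs measures converge, and output and volatility can be calculated. All four
lemmas of that paper serve this result, and we regard it as the main theorem. It
appears below as Theorem~\ref{T:main} and Corollary~\ref{C:cournot}.

The Cournot interaction is that of a Curie--Weiss model with the
antiferromagnetic sign, so the usual Gaussian transform produces an oscillating
integral. In \cite{C} this is handled by following the branches of
$\ln(\sin z/z)$, constructing a contour on which the integrand is real, and
locating the maximum along it. Large deviation theory \cite{E} avoids the contour,
but does not by itself determine the limiting variance.

The shortest route we know in the literature comes from the general theory of
repulsive mean-field systems, and it has three steps. First, the square is
completed around the self-consistent product measure, and the remainder is
bounded by Jensen's inequality. This is the approximating Hamiltonian method
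\cite{BBZKT}, also called the splitting formula; see \cite[(2.5), (2.12)]{DGR}.
Second, the law of a few agents is identified, either by subadditivity of relative
entropy and Pinsker's inequality (\cite{BZ}, \cite[Section~1]{L}) or by a
Hoeffding decomposition as in \cite[Section~3]{DJ}. Third, the fluctuations are
found from a central limit theorem, as in \cite{DGR}.

We keep the first step, so nothing new is claimed for the value of the free energy
alone. The simplification is that the second and third steps are both replaced by
one Taylor expansion, Lemma~\ref{L:taylor}. It turns the volatility into the
solution of a linear equation, and it also identifies the limiting state. The
expansion is the leave-one-out computation from Stein's method \cite{St},
performed on a block of agents. Stein's method has been used for ferromagnetic
Curie--Weiss models in \cite{CS,EL}. Here only its opening computation is needed:
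no Stein equation is solved and no limit law is found. Although it uses fewer
tools, the argument gives an error $O(k/n)$ in total variation for $k$ out of $n$
agents, where subadditivity gives $O(\sqrt{k/n})$. The order $k/n$ was obtained
for other classes of mean-field measures through functional inequalities in
\cite{L,RW}.

The other result proved in the appendices of \cite{C} is equilibration to the
Gibbs measure. We prove it too, as Proposition~\ref{P:dyn}, without assuming that
the process has a smooth density. The result is classical, and the proof combines
the standard arguments of Duhamel and Doeblin; for stationarity by way of
Girsanov's theorem and time reversal, see \cite{F}. Our claim of simplification
concerns the Cournot theorem, whose proof in Appendix~\ref{S:B} is independent of
the dynamics.

\section{Potential Games and Gibbs Measures}\label{S:games}

Suppose that each of $n$ agents chooses a decision $x_i$ in a compact interval of
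positive length, and let $\Omega$ be the product of these intervals. A function
$V$ on $\Omega$ is a \emph{potential} for the payoffs $u_i$ if
$\partial u_i/\partial x_i=\partial V/\partial x_i$ for all $i$. Noisy gradient
play is the equation
\begin{equation}\label{E:sde}
dx=\nabla V(x)\,dt+\nu\,dw+dl^--dl^+ .
\end{equation}
Here $\nu>0$ and $w$ is a standard Wiener process in $\mathbb R^n$. The reflection
terms $l_i^-$ and $l_i^+$ are continuous and nondecreasing, and grow only when
$x_i$ is at its lower or upper endpoint, respectively. If $\nabla V$ is Lipschitz,
then \eqref{E:sde} has a unique solution from each initial condition, and these
solutions form a Markov process \cite{T}.

We write $f(\phi)=\int\phi\,df$ for a measure $f$, and
$\|f\|=\sup_{|\phi|\le1}|f(\phi)|$. A weakly continuous family of probability
measures $f_t$ is a \emph{weak solution} of the Fokker--Planck equation
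\begin{equation}\label{E:FP}
\partial_t f=-\nabla\cdot(f\nabla V)+\tfrac{\nu^2}{2}\nabla^2f,
\end{equation}
with no flux through the boundary, if
\begin{equation}\label{E:weak}
f_t(\phi)=f_0(\phi)+\int_0^t f_s(\mathbb L\phi)\,ds,
\qquad \mathbb L=\nabla V\cdot\nabla+\tfrac{\nu^2}{2}\nabla^2,
\end{equation}
for each $\phi\in C^2(\Omega)$ whose normal derivative vanishes on the faces of
$\Omega$. For smooth densities, integration by parts recovers the classical
equation.

\begin{proposition}\label{P:dyn}
Let $\nabla V$ be Lipschitz on the box $\Omega$. For any initial law, the law
$f_t$ of $x(t)$ is the unique weak solution of \eqref{E:FP} with that initial
value. The Gibbs measure
\[
G(dx)=\frac{e^{\beta V(x)}\,dx}{\int_\Omega e^{\beta V(y)}\,dy},
\qquad \beta=\frac{2}{\nu^2},
\]
is the only stationary law, and $\|f_t-G\|\to0$ exponentially as $t\to\infty$.
\end{proposition}

Appendix~\ref{S:A} contains the proof. We now turn to the behavior of $G$ as the
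number of agents grows.

\section{Example: Cournot Competition and Collusion}\label{S:cournot}

Firm $i$ produces a quantity $q_i\in I=[\qmin,\qmax]$, where $Q=\qmax-\qmin>0$.
Total output is $S=\sum_iq_i$. Linear demand with intercept $a$ and a constant
marginal cost $c$ lead to the potential
\begin{equation}\label{E:V}
V=-\frac bn S^2-\frac{\tilde b}{n}\sum_{i=1}^nq_i^2+hS,
\qquad b>0,\quad h=a-c.
\end{equation}
Collusion at price $a-bS/n$ is the case $\tilde b=0$, and competition at price
$a-2bS/n$ is the case $\tilde b=b$.

Let $\rho$ be a nonzero finite positive measure on $I$. The Cournot model has
$\rho(dq)=dq$, but the general case is no harder. The partition function and the
Gibbs average are
\[
\mathcal Z_n=\int e^{\beta V}d\rho^{\otimes n},
\qquad
\brn g=\frac1{\mathcal Z_n}\int g\,e^{\beta V}d\rho^{\otimes n}.
\]
Their limits will be described by two functions of one variable,
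\[
\Lambda(t)=\ln\int e^{tq}\rho(dq),
\qquad
\Phi(u)=bu^2+\frac1\beta\Lambda\big(\beta(h-2bu)\big).
\]
The derivatives $\Lambda'(t)$ and $\Lambda''(t)$ are the mean and variance of the
probability measure $e^{tq-\Lambda(t)}\rho(dq)$. Thus
$\Phi''=2b(1+2\beta b\Lambda'')\ge2b$, and $\Phi$ has exactly one critical point
$m$, its minimum. The equation $\Phi'(m)=0$ reads
\begin{equation}\label{E:fixed}
m=\Lambda'(\theta),\qquad \theta=\beta(h-2bm).
\end{equation}
In other words, $\mu(dq)=e^{\theta q-\Lambda(\theta)}\rho(dq)$ has mean $m$. This
is the logit response of one firm to a market whose average output is $m$. Let
$\sigma^2=\Lambda''(\theta)$ be its variance, and put
\[
F=\Phi(m)=\min\Phi,\qquad \chi=\frac{\sigma^2}{1+2\beta b\sigma^2}.
\]
None of these quantities involves $\tilde b$.

\begin{theorem}\label{T:main}
Let $\beta,b>0$ and $h,\tilde b\in\mathbb R$. The function $F$ is real analytic
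in $(\beta,b,h)$, with $\partial_hF=m$ and $\beta^{-1}\partial_h^2F=\chi$. There
is a constant $C$, depending only on $\beta,b,h,\tilde b,I$ and $\rho$, such that
\begin{gather}
\Big|\frac{1}{\beta n}\ln\mathcal Z_n-F\Big|\le\frac Cn,\label{E:free}\\
\Big|\brn g-\int g\,d\mu^{\otimes k}\Big|\le C\|g\|_\infty\frac kn,
\label{E:state}\\
\Big|\frac1n\sum_{i,j=1}^n\big(\brn{q_iq_j}-\brn{q_i}\brn{q_j}\big)-\chi\Big|
\le\frac{C}{\sqrt n}\label{E:vol}
\end{gather}
for all $1\le k\le n$ and all bounded measurable $g=g(q_1,\dots,q_k)$.
\end{theorem}

So there is no phase transition, in either of the senses considered in \cite{C}.
The free energy has no singularity, and the Gibbs states converge to a single
state on all bounded observables of finitely many agents, hence also on uniform
limits of such observables. In that state the firms are independent with law $\mu$.

To see the economic content, write $\gamma=(\qmin+\qmax)/2$ and $q^*=h/(2b)$. The
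infinite-agent Nash output is the point of $I$ nearest to $q^*$. Let
$\sinhc y=\sinh(y)/y$, with $\sinhc0=1$.

\begin{corollary}\label{C:cournot}
For $\rho(dq)=dq$ the following hold.
\begin{enumerate}[\upshape(a)]
\item The free energy is
\begin{equation}\label{E:explicit}
\begin{aligned}
F={}&\gamma(h-b\gamma)+\frac{\ln Q}{\beta}\\
&+\frac1\beta\min_{y\in\mathbb R}
\Big\{\beta by^2+\ln\sinhc\big[\beta bQ(y+\gamma-q^*)\big]\Big\}.
\end{aligned}
\end{equation}
\item If $q^*=\gamma$, then $m=\gamma$. Otherwise the limiting output $m$ lies
strictly between $\gamma$ and $q^*$, and moves strictly toward $q^*$ as $\beta$
increases.
\item As $\beta\to0$, $m\to\gamma$ and $\chi\to Q^2/12$. As $\beta\to\infty$,
$m$ tends to the Nash output and $\chi\to0$.
\item The expected payoff $\brn{q_i(h-bS/n)}$ tends to $m(h-bm)$ as $n\to\infty$.
This limit is nondecreasing in $\beta$, and strictly increasing unless
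$q^*=\gamma$.\footnote{This is the payoff of \cite[(24)]{C}, in which the demand
slope is the $b$ of \eqref{E:V}. For slope $2b$ the limit is $m(h-2bm)$, and no
monotonicity is asserted.}
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{S:B}.

\begin{remark}
The saddle point of \cite{C} is $y_m=-Q\theta/2=\beta bQ(m-q^*)$. In this variable
\[
m=q^*+\frac{y_m}{\beta bQ},\qquad
\sigma^2=\frac{Q^2}{4}\big(y_m^{-2}-\sinh^{-2}y_m\big),
\]
which gives the output and volatility found there. Formula \eqref{E:explicit}
agrees with the saddle-point value in Appendix~B of \cite{C}. The minimum formulas
printed in that paper contain misprints; in particular they have $-\beta by^2$,
which would make the minimum $-\infty$. Also, the bound on $|y_m|$ following
\cite[(21)]{C} should be read as a bound on $|y_m|/(\beta bQ)$, and it then
follows from (b).
\end{remark}

\section{Example: The Minority Game}\label{S:MG}

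In the basic Gibbsian minority game of \cite[Section~4]{C}, each agent buys or
sells, so $q_i=\pm1$, and the potential is $-bS^2/n$. This is the setting of
Theorem~\ref{T:main} with $h=\tilde b=0$ and $\rho$ the counting measure on
$\{-1,1\}$. Now $\Lambda(t)=\ln(2\cosh t)$, and \eqref{E:fixed} has the solution
$m=0$. Therefore
\[
F=\frac{\ln2}{\beta},\qquad\chi=\frac1{1+2\beta b}.
\]
Any fixed group of agents behaves in the limit like independent fair coins. Even
so, the volatility is below the coin-tossing value $1$ at every positive
temperature, because it adds up small negative correlations over all pairs.

\section{Conclusion}

The Cournot Gibbs measure is a product measure reweighted by a bounded smooth
function of $(S-nm)/\sqrt n$. The mean of the weight stays away from zero, which
gives the free energy. A few agents barely change the weight, which gives the
state and the volatility. The argument depends on the agents interacting only
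through total output. It does not address the phase diagrams with nearest-neighbor
or power-law interactions, which \cite{C} discusses on the basis of conjecture and
other work.

\appendix

\section{Proof of Convergence to the Gibbs Measure}\label{S:A}

Translate so that $\Omega=\prod_i[0,\ell_i]$. Let $B=\sup|\nabla V|$, and fix
$\tau>0$ with $2B\sqrt\tau/\nu\le1/4$.

\subsection*{The equation}
It\^o's formula gives \eqref{E:weak} for the law of $x(t)$. The reflection terms
drop out because $\partial_i\phi=0$ wherever $l_i^\pm$ grows. The constant family
$G$ also satisfies \eqref{E:weak}, since
$e^{\beta V}\mathbb L\phi=\frac{\nu^2}2\nabla\cdot(e^{\beta V}\nabla\phi)$ has
integral zero by the divergence theorem.

\subsection*{Uniqueness and stationarity}
Let $\phi$ be a finite linear combination of the functions
$\prod_i\cos(\pi k_ix_i/\ell_i)$ with integers $k_i\ge0$. Such combinations are
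admissible in \eqref{E:weak}, are dense in $C(\Omega)$, and have the same supremum
norm on $\mathbb R^n$ as on $\Omega$. The heat flow
$R_t\phi(x)=\E\phi(x+\nu w(t))$ multiplies each cosine product by an exponential
in $t$. Gaussian integration by parts gives
\[
|\nabla R_t\phi(x)|=\frac{\big|\E[\phi(x+\nu w(t))\,w(t)]\big|}{\nu t}
\le\frac{\|\phi\|_\infty}{\nu\sqrt t}.
\]
For any weak solution, differentiating $s\mapsto f_s(R_{t-s}\phi)$ yields
\[
f_t(\phi)-f_0(R_t\phi)=\int_0^tf_s(\nabla V\cdot\nabla R_{t-s}\phi)\,ds.
\]
By the choice of $\tau$,
\begin{equation}\label{E:short}
|f_t(\phi)-f_0(R_t\phi)|\le\tfrac14\|\phi\|_\infty\sup_{s\le\tau}\|f_s\|,
\qquad t\le\tau.
\end{equation}
The same calculation applies to the difference $\eta_t$ of two solutions. If
$\eta_0=0$, it gives $\sup_{t\le\tau}\|\eta_t\|\le\frac14\sup_{t\le\tau}\|\eta_t\|$.
So $\eta_t=0$ on $[0,\tau]$, and by repetition for all $t$. This proves
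uniqueness. In particular, the process started with law $G$ keeps that law.

\subsection*{Convergence}
Let $P_t$ be the transition kernel, $r=\nu\sqrt\tau/(2\sqrt n)$, and
$K=\Omega\cap[0,r]^n$. By \eqref{E:short} and the gradient bound,
\begin{equation}\label{E:overlap}
\|P_\tau(x,\cdot)-P_\tau(y,\cdot)\|\le\frac{|x-y|}{\nu\sqrt\tau}+\frac12\le1,
\qquad x,y\in K.
\end{equation}
The event that $|\nu w_i(t)+(B+\ell_i)t|\le r/2$ for all $i$ and all $t\le1$ has
some probability $p>0$. On this event $x(1)\in K$, whatever the starting point.
Indeed, let $s$ be the last time in $[0,1]$ at which $x_i=0$, with $s=0$ if there
is none. There is no upward reflection after time $s$, so
\[
x_i(1)\le x_i(s)-\ell_i(1-s)+r\le r,
\]
because either $x_i(s)=0$ or $s=0$.

Thus each $P_1(x,\cdot)$ is a mixture giving weight $p$ to a probability measure
on $K$. With \eqref{E:overlap} this shows that
\[
\|P_{1+\tau}(x,\cdot)-P_{1+\tau}(y,\cdot)\|\le p+2(1-p)=2(1-p/2)
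\]
for all $x,y\in\Omega$. Hence $P_{1+\tau}$ contracts differences of probability
measures by the factor $1-p/2$, and
$\|f_t-G\|\le2(1-p/2)^{\lfloor t/(1+\tau)\rfloor}$. This also excludes any other
stationary law.\qed

\section{Solution of the Cournot Model}\label{S:B}

Let $\E$ denote expectation when $q_1,\dots,q_n$ are independent with law $\mu$.
Put
\[
X=\frac{S-nm}{\sqrt n},\qquad W(x)=e^{-\beta bx^2}.
\]
By \eqref{E:fixed}, $\E X=0$ and $\E X^2=\sigma^2\le Q^2$.

\begin{lemma}\label{L:taylor}
Let $g=g(q_1,\dots,q_k)$ be bounded with $\E g=0$, and let $f\in C^2(\mathbb R)$
have bounded second derivative. Then
$|\E[gX]|\le\|g\|_\infty\sigma\sqrt{k/n}$, and
\[
\big|\E[gf(X)]-\E[gX]\,\E f'(X)\big|
\le\frac32\,\|g\|_\infty\|f''\|_\infty\,\frac{k\sigma^2}{n}.
\]
\end{lemma}

\begin{proof}
Write $X=Y+D$ with $D=n^{-1/2}\sum_{i\le k}(q_i-m)$. Then $\E D^2=k\sigma^2/n$,
and $Y$ is independent of $(g,D)$. So $\E[gX]=\E[gD]$, which gives the first
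bound, and
\[
\E\big[g\,\{f(Y)+Df'(Y)\}\big]=\E[gX]\,\E f'(Y).
\]
The expression in braces differs from $f(X)$ by at most
$\frac12\|f''\|_\infty D^2$. Also, $\E f'(Y)$ differs from $\E f'(X)$ by at most
$\|f''\|_\infty\sigma\sqrt{k/n}$. Adding the two resulting errors gives the second
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Since $I$ is compact, $\Phi$ is jointly analytic in $(u,\beta,b,h)$. As
$\Phi''>0$, the implicit function theorem makes $m$ and $F$ analytic. From
$\Phi'(m)=0$ we get $\partial_hF=\Lambda'(\theta)=m$. Differentiating
\eqref{E:fixed} gives $\partial_hm=\beta\sigma^2(1-2b\,\partial_hm)$, that is,
$\partial_hm=\beta\chi$.

For the estimates, first take $\tilde b=0$. In this case all constants will depend
only on $\beta$, $b$ and $Q$.

\smallskip\noindent\emph{Free energy.}
Completing the square gives $\beta V=n\beta bm^2+\theta S-\beta bX^2$. Therefore
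\begin{equation}\label{E:split}
\mathcal Z_n=e^{n\beta F}\,\E W(X),\qquad
\brn g=\frac{\E[g\,W(X)]}{\E W(X)}.
\end{equation}
By Jensen's inequality,
\begin{equation}\label{E:jensen}
e^{-\beta b\sigma^2}\le\E W(X)\le1,
\end{equation}
and \eqref{E:free} follows.

\smallskip\noindent\emph{Volatility.}
Apply Lemma~\ref{L:taylor} to $f=pW$, where $p(x)=1$ or $p(x)=x$, and divide by
$\E W(X)$. In view of \eqref{E:split} and \eqref{E:jensen}, whenever $\E g=0$ we
have
\begin{equation}\label{E:master}
\brn{g\,p(X)}=\E[gX]\,\brn{p'(X)-2\beta bXp(X)}+O\big(\|g\|_\infty k/n\big).
\end{equation}
Choose $g=q_1-m$. Then $\sqrt n\,\E[gX]=\sigma^2$, and
$\sqrt n\,\brn{g\,p(X)}=\brn{Xp(X)}$ by symmetry among the agents. So
\eqref{E:master} becomes
\[
(1+2\beta b\sigma^2)\brn{Xp(X)}=\sigma^2\brn{p'(X)}+O(n^{-1/2}).
\]
The two choices of $p$ give
\begin{equation}\label{E:moments}
\brn X=O(n^{-1/2}),\qquad\brn{X^2}=\chi+O(n^{-1/2}).
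\end{equation}
This proves \eqref{E:vol}, since the normalized sum there is
$\brn{X^2}-\brn X^2$.

\smallskip\noindent\emph{The state.}
Subtracting a constant from $g$ at most doubles its norm if that constant is
$\E g$, so we may assume $\E g=0$. With $p=1$, \eqref{E:master} reads
\[
\brn g=-2\beta b\,\E[gX]\,\brn X+O\big(\|g\|_\infty k/n\big).
\]
The first term is $O(\|g\|_\infty\sqrt k/n)$ by Lemma~\ref{L:taylor} and
\eqref{E:moments}. This proves \eqref{E:state}.

\smallskip\noindent\emph{The term in $\tilde b$.}
Including this term amounts to replacing $\rho$ by
$e^{-\beta\epsilon q^2}\rho(dq)$ with $\epsilon=\tilde b/n$. The constants above
do not depend on $\rho$, so the three estimates hold with the corresponding
$F_\epsilon$, $\mu_\epsilon$ and $\chi_\epsilon$. The implicit function theorem
applies as before with $\epsilon$ as an extra parameter. Hence $F_\epsilon$,
$\chi_\epsilon$ and the density $d\mu_\epsilon/d\rho$ (uniformly on $I$) are within
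$O(1/n)$ of their values at $\epsilon=0$. Changing one factor at a time gives
$\|\mu_\epsilon^{\otimes k}-\mu^{\otimes k}\|\le k\|\mu_\epsilon-\mu\|=O(k/n)$,
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:cournot}]
Here $\Lambda(t)=\gamma t+\ln Q+\ln\sinhc(Qt/2)$, and substituting $u=\gamma+y$ in
$\Phi$ gives (a).

The function $\Lambda'$ increases strictly from $\qmin$ to $\qmax$, with
$\Lambda'(0)=\gamma$. Since $m=\Lambda'(\theta)$ and $\theta=2\beta b(q^*-m)$, the
numbers $m-\gamma$ and $q^*-m$ have the same sign or both vanish. Differentiating
\eqref{E:fixed} in $\beta$ gives $\partial_\beta m=2b\chi(q^*-m)$, where $\chi>0$.
This proves (b).

As $\beta\to0$ we have $\theta\to0$, because $m\in I$. So $m\to\gamma$ and
$\chi\to\Lambda''(0)=Q^2/12$. As $\beta\to\infty$ we have
$\chi\le1/(2\beta b)\to0$, and by (b) $m$ has a limit $m_\infty\in I$. If
$m_\infty<q^*$, then $\theta\to+\infty$ and $m_\infty=\qmax$. If $m_\infty>q^*$,
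then $\theta\to-\infty$ and $m_\infty=\qmin$. In every case $m_\infty$ is the
point of $I$ nearest to $q^*$, which proves (c).

Finally, by symmetry the expected payoff is $h\brn{S/n}-b\brn{(S/n)^2}$. Since
$S/n=m+X/\sqrt n$, \eqref{E:moments} shows that it tends to
$hm-bm^2=b(q^*)^2-b(m-q^*)^2$. Now (d) follows from (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH} S.~P. Anderson, J.~K. Goeree and C.~A. Holt, \emph{Noisy directional
learning and the logit equilibrium}, Scand. J. Econ. \textbf{106} (2004), 581--602.

\bibitem{BZ} G. Ben Arous and O. Zeitouni, \emph{Increasing propagation of chaos
for mean field models}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{35}
(1999), 85--102.

\bibitem{BBZKT} N.~N. Bogolyubov (Jr.), I.~G. Brankov, V.~A. Zagrebnov,
A.~M. Kurbatov and N.~S. Tonchev, \emph{Some classes of exactly soluble models of
problems in quantum statistical mechanics: the method of the approximating
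Hamiltonian}, Russian Math. Surveys \textbf{39}:6 (1984), 1--50.

\bibitem{C} M. Campbell, \emph{A Gibbsian approach to potential game theory},
arXiv:cond-mat/0502112 (2005).

\bibitem{CS} S. Chatterjee and Q.-M. Shao, \emph{Nonnormal approximation by
Stein's method of exchangeable pairs with application to the Curie--Weiss model},
Ann. Appl. Probab. \textbf{21} (2011), 464--483.

\bibitem{DGR} M.~G. Delgadino, R. Gvalani and M. Rosenzweig, \emph{Sharp
mean-field estimates for diffusive log/Riesz gases in the Hilbert--Schmidt
regime}, arXiv:2609.02743 (2026).

\bibitem{DJ} M. Duerinckx and P.-E. Jabin, \emph{Singular mean-field limits for
fluctuations around equilibrium}, arXiv:2605.28979 (2026).

\bibitem{EL} P. Eichelsbacher and M. L\"owe, \emph{Stein's method for dependent
random variables occurring in statistical mechanics}, Electron. J. Probab.
\textbf{15} (2010), 962--988.

\bibitem{E} R.~S. Ellis, \emph{Entropy, Large Deviations, and Statistical
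Mechanics}, Springer, 1985.

\bibitem{F} M. Fradon, \emph{Brownian dynamics of globules}, arXiv:0910.5394
(2009).

\bibitem{L} D. Lacker, \emph{Quantitative approximate independence for continuous
mean field Gibbs measures}, arXiv:2105.03238 (2021).

\bibitem{MS} D. Monderer and L.~S. Shapley, \emph{Potential games}, Games Econom.
Behav. \textbf{14} (1996), 124--143.

\bibitem{RW} Z. Ren and S. Wang, \emph{Size of chaos for Gibbs measures of mean
field interacting diffusions}, preprint (2024).

\bibitem{St} C. Stein, \emph{A bound for the error in the normal approximation to
the distribution of a sum of dependent random variables}, Proc. Sixth Berkeley
Symp. Math. Statist. Probab., vol.~2, 1972, 583--602.

\bibitem{T} H. Tanaka, \emph{Stochastic differential equations with reflecting
boundary condition in convex regions}, Hiroshima Math. J. \textbf{9} (1979),
163--177.

\end{thebibliography}

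\end{document}
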